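# Composition Laws for Divergence Budgets in Multi-Objective Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned language models are kept within a divergence budget of a reference policy. Multi-objective decoding (MOD) merges several such models at inference time, and we ask what budget the merged model satisfies. For reverse KL-divergence we find the exact answer: $1-e^{-\mathrm{KL}}$ obeys a union bound, which is tight at all budgets. In particular, two models within one bit of the reference can merge into a model arbitrarily far from it, and one bit is the precise threshold. We then determine, for every smooth barrier regularizer, exactly which budgets keep the merged policy at bounded divergence. Forward KL, Jensen–Shannon and $\alpha$-divergences compose linearly, even under token-level decoding of any length, and we compute the optimal constants. Jeffreys divergence composes doubly exponentially. Finally, no smooth barrier regularizer both composes linearly and keeps rare responses rare.

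## 1 Introduction

Learning from human feedback maximizes a reward while penalizing divergence from a reference policy $\pi_{\rm ref}$. The penalty matters because reward over-optimization grows with this divergence [1].

Users weigh objectives differently, and retraining for each user is expensive. Shi et al. [2] train one policy per objective under an $f$-divergence penalty, and their algorithm MOD combines these policies during decoding. They show that the optimal policy for a weighted reward can be recovered when $f$ is a strong-barrier function, and that a barrier is necessary. They do not bound the divergence of the result from $\pi_{\rm ref}$, and offer example generations as evidence that it is small.

This leaves a basic question: *if each base policy respects a divergence budget, how far from the reference can their combination be?*

The five barrier regularizers listed in [2] give very different answers (Table 1).

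**Table 1:** Worst-case divergence after merging policies with budgets $C_1,\dots,C_M>0$, where $S=\sum_iC_i$. The three linear constants are optimal. The Jeffreys rate is for large equal budgets.

| Regularizer | $f(x)$ | Exact policy | Token-level policy |
|---|---|---|---|
| Forward KL | $x-1-\log x$ | $\le S$ | $\le S$ |
| JSD | $x\log x-(x+1)\log\frac{x+1}2$ | $\le\frac{\log2}{\log(4/3)}S$ | $\le\frac{\log2}{\log(4/3)}S$ |
| $\alpha$-divergence, $0<\alpha<1$ | $\frac{\alpha+(1-\alpha)x-x^{1-\alpha}}{\alpha(1-\alpha)}$ | $\le K_\alpha S$ | $\le K_\alpha S$ |
| Jeffreys | $(x-1)\log x$ | $\exp(\Theta(e^{S}))$ | $\infty$ |
| Reverse KL | $x\log x-x+1$ | $-\log\big(1-\sum_i(1-e^{-C_i})\big)_+$ | $\infty$ |

**Contributions.**

- We give the exact composition law for reverse KL-divergence. For every strong-barrier function, we give a necessary and sufficient condition for a finite law. See Section 3.
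- We prove linear laws with optimal constants for forward KL, JSD and $\alpha$-divergences. The constants do not depend on the weighting, the number of objectives or the response length. See Section 4.1.
- We show that a superlinear strong-barrier function never has a linear law, and has no finite law at token level. We also find the growth rate for Jeffreys divergence. See Section 4.2.

## 2 Preliminaries

**Policies.** We fix a prompt and omit it from the notation. The response set $\mathcal Y$ is a finite prefix-free set of token strings. Reference and base policies have full support, and $\mathbb E$ denotes expectation under $\pi_{\rm ref}$. A policy $\pi$ has ratio $\rho=\pi/\pi_{\rm ref}$ and divergence $I_f(\pi)=\mathbb Ef(\rho)$.

**Strong-barrier functions.** We call $f\in C^2(0,\infty)$ a *strong-barrier function* if $f''>0$, $f(1)=0$ and $f'(0+)=-\infty$. This smooth version of the definition in [2] covers all of Table 1, and we assume it throughout. Adding a multiple of $x-1$ changes no divergence or policy, so we take $f'(1)=0$. Write
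$$f(0)=f(0+),\qquad L=f'(\infty)\in(0,\infty],\qquad g=(f')^{-1},\qquad h=f\circ g .$$
Then $f\ge0$, $f$ decreases on $(0,1]$, and $f(x)/x$ increases from $0$ to $L$ on $[1,\infty)$. Also $h'(u)=ug'(u)$. We call $f$ *superlinear* if $L=\infty$.

**Merged policies.** Let $\pi_1,\dots,\pi_M$ have ratios $\rho_i$, where $M\ge2$. Each $\pi_i$ is the optimal policy for the reward $\mathcal R_i=\beta f'(\rho_i)$ under the penalty $\beta I_f$ [2, 3]. For a weighting $w\in\Delta^{M-1}$ with positive entries, put
$$m(z)=g\Big(\sum_iw_if'(z_i)\Big),\qquad \bar\rho=m(\rho_1,\dots,\rho_M),\qquad \bar u=f'(\bar\rho).$$
The *exact policy* $\pi^\star$ is the optimal policy for $\sum_iw_i\mathcal R_i$. By [2, Section 3.1], its ratio is
$$\rho^\star=g(\bar u+c),$$
where the *shift* $c$ is the unique number with $\mathbb E\rho^\star=1$.

For a prefix $\sigma$, define $\rho_i(\sigma)$ and $\bar\rho(\sigma)$ in the same way from prefix probabilities. MOD scores each one-token extension $\sigma'$ of $\sigma$ by $\pi_{\rm ref}(\sigma')\bar\rho(\sigma')$ and picks the best. The *token-level policy* $\pi^{\rm tok}$ samples in proportion to these scores. For reverse KL, this is sampling from averaged logits. Telescoping over the proper prefixes of $y$ gives
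$$\rho^{\rm tok}(y)=\frac{\bar\rho(y)}{\prod_{\sigma\prec y}Z(\sigma)},\qquad Z(\sigma)=\sum_{\sigma'}\pi_{\rm ref}(\sigma'\mid\sigma)\frac{\bar\rho(\sigma')}{\bar\rho(\sigma)}. \tag{1}$$

**Formal problem formulation.** Fix $f$, $w$ and budgets $C_i>0$, and let $S=\sum_iC_i$. The *composition law* is
$$\Gamma^\star(C_1,\dots,C_M)=\sup\{I_f(\pi^\star):\ I_f(\pi_i)\le C_i\text{ for all }i\}.$$
The supremum ranges over response sets, reference policies and base policies. We define $\Gamma^{\rm tok}$ likewise.

## 3 Composition of Divergence Budgets

### 3.1 Warm-up: a union bound for reverse KL-divergence

The mean $m(z)$ lies between the smallest and largest $z_i$. Since $f$ is convex and nonnegative,
$$f(m(z))\le\sum_if(z_i),\qquad\text{and hence}\qquad \mathbb Ef(\bar\rho)\le S. \tag{2}$$
So the unnormalized scores always respect the total budget, and any excess comes from normalization. The next construction shows how large that excess can be.

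**Veto instance.** Take $\eta\in(0,1)$ and $p_i>0$ with $q=1-\sum_ip_i>0$. Give responses $y_0,\dots,y_M$ the reference probabilities $q,p_1,\dots,p_M$. Let $\rho_i=\eta$ on $y_i$, and $\rho_i=(1-p_i\eta)/(1-p_i)$ elsewhere. Define
$$\psi(p)=pf(0)+(1-p)f\Big(\frac1{1-p}\Big),$$
the cost of deleting a set of reference probability $p$.

**Lemma 1.** *In the veto instance, $I_f(\pi_i)\le\psi(p_i)$. As $\eta\to0$, we have $\pi^\star(y_0)\to1$ and $I_f(\pi^\star)\to\psi(\sum_ip_i)$.*

*Proof.* The first claim holds because $f$ is monotone on each side of $1$. Since $\bar u(y_0)\ge0$ and $\rho^\star(y_0)\le1/q$, we have $c\le f'(1/q)$. For $j\ge1$, $\bar u(y_j)\to-\infty$, so $\rho^\star(y_j)\to0$. ∎

**Theorem 1 (Union bound).** *Under reverse KL-divergence,*
$$1-e^{-\mathrm{KL}(\pi^\star\Vert\pi_{\rm ref})}\le\sum_{i=1}^M\Big(1-e^{-\mathrm{KL}(\pi_i\Vert\pi_{\rm ref})}\Big).$$
*Moreover, let $P=\sum_i(1-e^{-C_i})$. For every positive weighting, $\Gamma^\star=-\log(1-P)$ if $P<1$, and $\Gamma^\star=\infty$ otherwise.*

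*Proof.* If a policy has ratio $\rho$ and divergence $D$, then $\mathbb Ef(t\rho)=tD+t\log t-t+1$. The minimum over $t>0$ is $1-e^{-D}$, attained at $t=e^{-D}$.

Let $D_i$ and $D^\star$ be the divergences of $\pi_i$ and $\pi^\star$. Here $m$ is the geometric mean, so $m(e^{-D_1}\rho_1,\dots,e^{-D_M}\rho_M)=t\rho^\star$ for a constant $t>0$. By the pointwise bound in (2),
$$1-e^{-D^\star}\le\mathbb Ef(t\rho^\star)\le\sum_i\mathbb Ef(e^{-D_i}\rho_i)=\sum_i(1-e^{-D_i}).$$

For tightness, note that $\psi(p)=-\log(1-p)$. If $P<1$, apply Lemma 1 with $p_i=1-e^{-C_i}$. Otherwise choose $p_i\le1-e^{-C_i}$ with $\sum_ip_i\uparrow1$. ∎

**Remark 1 (Motivating example).** With equal budgets the threshold is $\log\frac M{M-1}$, which is one bit for two objectives. Moderate rewards suffice to see the effect.

Take $w=(\frac12,\frac12)$ and $\pi_{\rm ref}=(q,\frac{1-q}2,\frac{1-q}2)$. Let $\mathcal R_i$ equal $-2\beta\log(1/q)$ on $y_i$ and zero elsewhere. Then $\pi_i\le2\pi_{\rm ref}$ pointwise, but $\pi^\star(y_0)=1/(2-q)$. For $\beta=0.1$ and $q=10^{-9}$, the rewards have range below $4.2$. Greedy MOD then outputs a response to which each base model gives probability at most $2\cdot10^{-9}$.

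**Remark 2 (Other algorithms).** Under reverse KL, a policy $\pi$ loses exactly $\beta\,\mathrm{KL}(\pi\Vert\pi^\star)$ in the weighted regularized objective. In Lemma 1, any policy with bounded loss must therefore have $\pi(y_0)\to1$. The lower bound thus applies to every near-optimal method, including retraining.

### 3.2 Main result: which budgets compose

Call $f$ *tame* if the following two conditions hold:

- (T−) $\limsup_{u\to-\infty}h(u-1)/h(u)<\infty$.
- (T+) Either $L<\infty$, or $\limsup_{u\to\infty}h(u+1)/h(u)<\infty$.

For superlinear $f$, let $\nu_f(C)$ be the largest reference mass that budget $C$ can delete. If $f(0)<\infty$, then $\psi$ is an increasing bijection from $[0,1)$ to $[0,\infty)$, and $\nu_f=\psi^{-1}$. If $f(0)=\infty$, then $\nu_f=0$.

**Theorem 2 (Classification).** *For every strong-barrier function, positive weighting and positive budgets, $\Gamma^\star(C_1,\dots,C_M)<\infty$ if and only if both of the following hold:*

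1. *$f$ is tame;*
2. *either $L<\infty$ or $\sum_i\nu_f(C_i)<1$.*

The proof is in Appendix A.2.

**Remark 3 (Interpretation of conditions).** Condition 2 prevents the base policies from jointly deleting almost everything. Tameness prevents a small shift from greatly increasing the cost of one response.

All five functions in Table 1 are tame. Each has concave $f'$, which implies (T−) (Appendix A.2). For (T+), reverse KL has $h(u)\sim ue^u$ and Jeffreys has $h(u)\sim ue^{u-1}$.

Reverse KL is a borderline case. If $f$ is superlinear and $xf''(x)\to0$ as $x\to\infty$, then $g'/g\to\infty$, so $h(u+1)/h(u)\ge g(u+1)/g(u)\to\infty$. Hence a regularizer equal to $x\log\log x$ for large $x$ has $\Gamma^\star=\infty$ at all positive budgets.

## 4 Analysis of Growth Rates

### 4.1 Linear laws with optimal constants

**Theorem 3 (Linear composition).** *Let $K=1$ for forward KL and $K=\log2/\log(4/3)$ for JSD. For the $\alpha$-divergence, let $K=K_\alpha$ be the unique root in $(1,\infty)$ of*
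$$(2-1/K)^\alpha(1-1/K)^{1-\alpha}=1 .$$
*For every instance, and for both $\pi=\pi^\star$ and $\pi=\pi^{\rm tok}$,*
$$I_f(\pi)\le K\sum_{i=1}^MI_f(\pi_i).$$
*For either policy, no smaller constant works for all weightings, even when $M=2$.*

The proof is in Appendix A.3. It shows that both policies dominate the harmonic mean of the base policies, which reduces the theorem to an inequality in three real variables.

**Remark 4 (The regularizers used by MOD).** Besides reverse KL, the experiments of [2] use JSD and $\alpha=0.5,\ 0.3$. Their constants are about $2.41$, $(3+\sqrt5)/2\approx2.62$ and $4.56$. The implementation in [2] merges JSD-trained models by averaging logits, and our upper bound also covers sampling with that rule. Being linear, all these bounds survive averaging over prompts.

### 4.2 Failures of superlinear regularizers

**Theorem 4.** *Let $f$ be superlinear and let $w$ be any positive weighting.*

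*(a) $\Gamma^{\rm tok}=\infty$ at all positive budgets. With a three-token alphabet, the divergence can grow exponentially in the response length.*

*(b) $\limsup_{C\to\infty}\Gamma^\star(C,\dots,C)/C=\infty$.*

**Theorem 5 (Jeffreys divergence).** *For fixed $M$ and $w$, $\log\Gamma^\star(C,\dots,C)=\Theta(e^{MC})$ as $C\to\infty$.*

The proofs are in Appendices A.4 and A.5.

**Remark 5 (An unavoidable trade-off).** If $L=\infty$, a fixed budget forces $\pi(E)\to0$ as $\pi_{\rm ref}(E)\to0$. If $L<\infty$, moving a fraction $\lambda$ of the probability to one response costs at most $f(1-\lambda)+L\lambda$, however rare that response is. So the regularizers that keep rare responses rare are exactly the superlinear ones. By Theorem 4, none of them composes linearly.

**Remark 6 (Budgets averaged over prompts).** Place an instance with budgets $C$ on a prompt of probability $\varepsilon/C$, and copy the reference on another prompt. The average budgets are at most $\varepsilon$. The average divergence of $\pi^\star$ can approach $\varepsilon\,\Gamma^\star(C,\dots,C)/C$, which is unbounded for superlinear $f$. For such $f$, average budgets alone give no guarantee.

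## 5 Related Work

**Decoding-time alignment.** The closed form under $f$-divergence regularization is due to Wang et al. [3], and its multi-objective version to Shi et al. [2]. DeRa [4] mixes an aligned model with its reference. Error bounds for logit mixing with imperfect base policies appear in [2, Theorem 4] and [5], and sampling corrections for composed policies are compared in [6]. These results measure the distance to the merged optimum, whereas we bound the distance to the reference. Our veto instance is related to the examples in [2, 5], where a weighted reward favors a response that no single objective favors.

**Opinion pooling.** The exact policy is a quasi-arithmetic pool in the sense of Neyman and Roughgarden [7]. For reverse KL it is the logarithmic pool, whose veto effect is classical [8, 9]. The closest earlier inequality we know is
$$\mathrm{KL}(\pi_{\rm ref}\Vert\pi^\star)\le\sum_iw_i\,\mathrm{KL}(\pi_{\rm ref}\Vert\pi_i)$$
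for the logarithmic pool [10], applied to language models in [11]. Analogous identities hold for $\alpha$-divergence barycenters [12]. The displayed bound has its arguments in the opposite order to the regularizer that produces the pool. Theorem 1 treats the order used in training.

**Composition and means.** Our formulation is modeled on optimal composition in differential privacy [13]. The concavity test for means in Appendix A.3 is classical [14, Section 3.16]. The reduction there to two extreme values is the usual step in proving Kantorovich's inequality.

## 6 Conclusion

We determined when divergence budgets survive multi-objective decoding. Reverse KL-divergence follows an exact union bound and gives no guarantee once two models may each spend one bit. The other three regularizers in the experiments of [2] compose linearly at every response length.

Our analysis has three limitations. 1) It is worst-case over tabular policies with unrestricted rewards, and we have not measured how close trained models come to the bounds. 2) The upper bounds concern sampling. Greedy decoding can violate a budget even for a single model. 3) Theorem 3 gives the best linear constant, not the whole function $\Gamma^\star$.

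## Appendix A: Omitted Proofs

### A.1 Two constructions

**Seed.** Given $z\in(0,\infty)^M$ and small $p>0$, take two responses with reference probabilities $p$ and $1-p$. Let $\rho_i$ take the values $z_i$ and $(1-pz_i)/(1-p)$. Since $\nabla m(1,\dots,1)=w$,
$$I_f(\pi_i)=pf(z_i)+O(p^2),\qquad \mathbb E\bar\rho=1+p\big(m(z)-w\cdot z\big)+o(p). \tag{3}$$

**Spike.** To add a $(q,X)$-spike to an instance, create a response with reference probability $q$ on which every $\rho_i$ equals $X$. Multiply the old reference probabilities by $1-q$ and the old ratios by $(1-qX)/(1-q)$. If $q\to0$ and $qX\to0$, the old probabilities and ratios converge to their original values. Each $I_f(\pi_i)$ then increases by $qf(X)+o(1)$.

### A.2 Proof of Theorem 2

**Sufficiency.** Assume both conditions. The constants below depend only on $f$ and the budgets.

*Step 1: the shift is bounded below.* If $L<\infty$, then $c>-L$, since otherwise $\rho^\star<1$ everywhere.

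If $L=\infty$, choose $X>1$ with $f(X)/X\ge2S$. By (2), $\mathbb E[\bar\rho\,\mathbf 1_{\bar\rho>X}]\le1/2$. If $c\le0$, it follows that $1=\mathbb E\rho^\star\le\frac12+g(f'(X)+c)$. Hence $c\ge f'(1/2)-f'(X)$.

*Step 2: if $L=\infty$, the shift is bounded above.* Choose $p_i>\nu_f(C_i)$ with $\delta=1-\sum_ip_i>0$. For $\eta\in(0,1)$, put
$$\psi_\eta(p)=pf(\eta)+(1-p)f(x_p),\qquad x_p=\frac{1-p\eta}{1-p}.$$
This function increases in $p$, since its derivative is $f(\eta)-f(x_p)-f'(x_p)(\eta-x_p)\ge0$. As $\psi(p_i)>C_i$, we can fix $\eta$ with $\psi_\eta(p_i)>C_i$ for every $i$.

Let $p$ be the reference probability of $\{\rho_i\le\eta\}$. Jensen's inequality on the complement gives $I_f(\pi_i)\ge\psi_\eta(p)$, so $p<p_i$. Therefore $\bar\rho>\eta$ with reference probability at least $\delta$. Thus $\delta\,g(f'(\eta)+c)\le1$, that is, $c\le f'(1/\delta)-f'(\eta)$.

*Step 3: bounded shifts have bounded cost.* Fix $T>0$. Iterating (T−) and using the continuity and piecewise monotonicity of $h$ gives a constant $B$ such that
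$$h(u')\le B(1+h(u))\quad\text{whenever }u-T\le u'\le0.$$
If $L=\infty$, (T+) gives the same bound whenever $0\le u'\le u+T$.

Apply these bounds with $u=\bar u$ and $u'=\bar u+c$. By Step 1 and (2), the responses with $\rho^\star\le1$ contribute at most $B(1+S)$ to $I_f(\pi^\star)$. If $L=\infty$, Step 2 gives the same bound for the other responses. If $L<\infty$, they contribute at most $L$, because $f(x)\le Lx$ for $x\ge1$.

**Necessity.** There are three cases.

*Condition 2 fails.* Then $L=\infty$ and $f(0)<\infty$. Choose $0<p_i\le\nu_f(C_i)$ with $\sum_ip_i\uparrow1$. Lemma 1 gives $\Gamma^\star\ge\psi(\sum_ip_i)\to\infty$.

*(T+) fails.* Then $L=\infty$. For $z=(\eta,1,\dots,1)$ with small $\eta$, the barrier property gives $m(z)<w\cdot z$. By (3), there are a seed and numbers $\varepsilon,t,\delta>0$ with
$$I_f(\pi_i)<C_i-\varepsilon\ \text{ for all } i,\qquad \mathbb Eg(\bar u+t)<1-\delta .$$
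There is also a sequence $u_n\to\infty$ with $h(u_n+t)/h(u_n)\to\infty$, since otherwise iteration would give (T+).

Add a spike with $X=g(u_n)$ and $q=\varepsilon/h(u_n)$. Both $q$ and $qX$ tend to zero, so the budgets hold for large $n$. If $c\ge t$, the spike contributes at least $\varepsilon h(u_n+t)/h(u_n)$ to $I_f(\pi^\star)$. If $c<t$ and $n$ is large, the old responses receive mass below $1-\delta$, so the spike contributes at least $qf(\delta/q)$. Both bounds tend to infinity.

*(T−) fails.* Then $h(-\infty)=\infty$. We first show that $g$ is not convex. If it were, then for $u\le-1$ we would have $g(u)-g(u-1)\le1/|u|$. This would give
$$h(u-1)-h(u)=\int_{u-1}^u|s|\,g'(s)\,ds\le2,$$
and hence (T−).

A continuous function that satisfies Jensen's inequality for one fixed weight in $(0,1)$ is convex. So some $z=(a,b,\dots,b)$ has $m(z)>w\cdot z$. By (3), there are a seed and $\varepsilon,t>0$ with $I_f(\pi_i)<C_i-\varepsilon$ for all $i$ and $\mathbb Eg(\bar u-t)>1$.

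Choose $u_n\to-\infty$ with $h(u_n-t)/h(u_n)\to\infty$, and add a spike with $X=g(u_n)$ and $q=\varepsilon/h(u_n)$. For large $n$ the budgets hold and $c<-t$. Hence $I_f(\pi^\star)\ge\varepsilon h(u_n-t)/h(u_n)\to\infty$. ∎

### A.3 Proof of Theorem 3

Let $A=\sum_iw_i\rho_i$ and $H=(\sum_iw_i/\rho_i)^{-1}$.

**Lemma 2.** *For the regularizers in Theorem 3, $\rho^\star\ge H$ and $\rho^{\rm tok}\ge H$ pointwise.*

*Proof.* Treat forward KL as $\alpha=1$. The function $x\mapsto f'(1/x)$ equals $(1-x^\alpha)/\alpha$ or $\log\frac2{1+x}$. It is convex, so $\bar\rho\ge H$. Since $f'$ is concave, $\bar\rho\le A$. Thus $\mathbb E\bar\rho\le1$, which gives $c\ge0$ and $\rho^\star\ge\bar\rho$.

Next we show that $m$ is concave. Put $\tau=(f'')^2/|f'''|$. Then $\tau(g(u))$ equals $(1-\alpha u)/(1+\alpha)$ in the $\alpha$ case and $\tanh\frac{\log2-u}2$ for JSD. Both are concave on $(-\infty,L)$, so $\sum_iw_i\tau(z_i)\le\tau(m(z))$.

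Differentiate $f'(m)=\sum_iw_if'(z_i)$ along a line with direction $d$, and write $Q=\sum_iw_i|f'''(z_i)|d_i^2$. Since $f'''<0$,
$$f''(m)\dot m=\sum_iw_if''(z_i)d_i,\qquad f''(m)\ddot m=|f'''(m)|\dot m^2-Q .$$
Cauchy–Schwarz gives $f''(m)^2\dot m^2\le\tau(m)Q$, so $\ddot m\le0$.

Finally, $\sum_{\sigma'}\pi_{\rm ref}(\sigma'\mid\sigma)\rho_i(\sigma')=\rho_i(\sigma)$. Jensen's inequality gives $Z(\sigma)\le1$, and (1) gives $\rho^{\rm tok}\ge\bar\rho$. ∎

The token-level argument applies to any concave mean that dominates the harmonic mean. This includes the geometric mean, as claimed in Remark 4.

**Lemma 3.** *If $0<a\le H\le b$ and $v=ab/H$, then*
$$f(H)+L(a+b-v-H)\le K\big(f(a)+f(b)\big).$$

*Proof.* For forward KL, the right side minus the left side is $f(v)\ge0$.

In the other cases, let $\theta(x)=Kf(x)-Lx$ and $\gamma=1-\alpha$. The convex function $\theta$ is minimized at $t_*=2$ for JSD, and at $t_*=(K/(K-1))^{1/\alpha}$ for the $\alpha$-divergence. In the latter case, the equation defining $K$ gives $Kt_*^\gamma=(K-1)t_*=2K-1$. In both cases, substitution yields
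$$K\big(f(0)+f(t_*)\big)=f(0)+Lt_*,\qquad\text{that is,}\qquad\theta(0)+\theta(t_*)=f(0). \tag{4}$$

We must show that
$$\Psi=\theta(a)+\theta(b)+LH-f(H)+Lv\ge0.$$
Consider $\Psi$ on the closed set where $a\ge0$, $H,v\in[a,b]$ and $Hv=ab$. We have $LH-f(H)\ge-f(0)$, and $\theta(b)\to\infty$ as $b\to\infty$. So $\Psi$ attains its minimum.

If $a=0$, then (4) gives $\Psi\ge0$. If $a>0$ and $H\in\{a,b\}$, then $\Psi=K(f(a)+f(b))-f(H)\ge0$.

It remains to treat a minimizer with $0<a<H<b$. Put $k(x)=-x\theta'(x)$ and $\ell(x)=xf'(x)-f(x)$. Setting the derivatives in $a,b,H$ to zero, with $v=ab/H$, gives
$$k(a)=k(b)=Lv=H(L-f'(H)). \tag{5}$$
We have $\theta=-k-K\ell$ and $LH-f(H)=H(L-f'(H))+\ell(H)$. Therefore
$$\Psi=\ell(H)-K\big(\ell(a)+\ell(b)\big). \tag{6}$$

*JSD.* Here $\ell(x)=\log\frac{1+x}2$ and $k(x)=Kx\log\frac{2(1+x)}{3x}$. The function $k$ is strictly concave, with $k'(x)=k(x)/x-K/(1+x)$.

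By (5), $k'(a)>0$. This gives $k(a)>Ka/(1+a)$. It also gives $a<2/3$, because $k'(2/3)<0$. Put $b'=(2-a)/(1+a)>a$. Then
$$k(b')=Kb'\log\frac2{2-a}\le\frac{Kb'a}{2-a}=\frac{Ka}{1+a}<k(a).$$
Concavity gives $k\ge k(a)$ on $[a,b]$, so $b<b'$. Equivalently, $(1+a)(1+b)<3$. By (6), $\Psi\ge-\log2+K\log\frac43=0$.

*$\alpha$-divergence.* Here $\ell(x)=(x^\gamma-1)/\gamma$ and $\alpha k(x)=Kx^\gamma-(K-1)x$. Put $n=1/\gamma>1$, $s=(a/t_*)^\gamma$ and $r=(b/t_*)^\gamma$. Then (5) and (6) become
$$\frac{H^\gamma}{2K-1}=s-s^n=r-r^n,\qquad \gamma\Psi=(2K-1)(1-r-s^n).$$
The function $x-x^n$ is strictly concave and $s<r$, so $ns^{n-1}<1$. Using also its tangent at $1$,
$$(n-1)s^n\le s-s^n=r-r^n\le(n-1)(1-r).$$
Hence $\Psi\ge0$. ∎

**Upper bound.** Let $\rho$ be $\rho^\star$ or $\rho^{\rm tok}$. The function $f(x)-Lx$ decreases, and $\mathbb E\rho=\mathbb EA=1$. By Lemma 2,
$$\mathbb Ef(\rho)=\mathbb E[f(\rho)-L\rho+LA]\le\mathbb E[f(H)+L(A-H)].$$
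At each response, let $a=\min_i\rho_i$ and $b=\max_i\rho_i$. From $(\rho_i-a)(b-\rho_i)\ge0$ we get $\rho_i+ab/\rho_i\le a+b$. Averaging gives $A\le a+b-ab/H$. By Lemma 3, the last integrand is at most $K(f(a)+f(b))\le K\sum_if(\rho_i)$.

**Optimality for forward KL.** Use the veto instance with one-token responses, $p_i=p\to0$ and $\eta=e^{-1/p}$. Each $I_f(\pi_i)$ tends to $1$. For $j\ge1$ we have $1/\bar\rho(y_j)\ge w_j/\eta$. Also $1/\rho^\star=1/\bar\rho-c$ with $c<1$, and $\rho^{\rm tok}\le\bar\rho/q$. For either policy, each $y_j$ with $j\ge1$ therefore contributes at least $1-o(1)$.

**Optimality for JSD and $\alpha$-divergence.** Start from the seed with $M=2$ and $z=(t_*,\eta)$.

For $\pi^\star$, add a spike with $q=X^{-2}$ and let $X\to\infty$. Its cost to the base policies vanishes. Since $0\le c<L-f'(X)\to0$, the ratios on the old responses tend to $\bar\rho$, and the spike receives the remaining mass. Hence
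$$I_f(\pi^\star)\to\mathbb Ef(\bar\rho)+L(1-\mathbb E\bar\rho),$$
computed in the seed. Now let $\eta\to0$, and then $w_2\to0$. The two values of $\bar\rho$ tend to $0$ and $(1-pt_*)/(1-p)$.

For $\pi^{\rm tok}$, use the seed as the first token. After the token of reference probability $p$, append a binary token. Its distribution is $(q,1-q)$ under $\pi_{\rm ref}$ and $\pi_1$, and $(1-\eta',\eta')$ under $\pi_2$. Take limits in the order $\eta'\to0$, $q\to0$, $w_2\to0$, $\eta\to0$. The merged policy enters this branch with probability tending to $pt_*$, and then selects the token of reference probability $q$.

In both constructions, the limiting merged divergence is $p(f(0)+Lt_*)+O(p^2)$. The limiting sum of base divergences is $p(f(0)+f(t_*))+O(p^2)$. By (4), their ratio tends to $K$ as $p\to0$. ∎

### A.4 Proof of Theorem 4

**(a)** As $\eta\to0$, we have $m(\eta,1,\dots,1)\to0$ and $m(2-\eta,1,\dots,1)\to m(2,1,\dots,1)<2$. Fix $\eta\in(0,1)$ with
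$$\zeta=\tfrac13\big(1+m(\eta,1,\dots,1)+m(2-\eta,1,\dots,1)\big)<1 .$$

Let $N=k+n$, and take the responses $0^j1$ and $0^j2$ for $0\le j\le N$. After $0^j$ with $j<N$, the reference is uniform on $\{0,1,2\}$. After $0^N$, it picks token $1$ with probability $1/(2X)$ and token $2$ otherwise. The base policies copy the reference, with two exceptions:

- After $0^j$ with $k\le j<N$, policy $\pi_1$ uses the probabilities $(1,\eta,2-\eta)/3$.
- After $0^N$, every base policy is uniform on $\{1,2\}$.

Let $\varepsilon=\frac12\min_iC_i$. Superlinearity lets us choose $X>1$ with $3^{-N}f(X)/(2X)=\varepsilon$. Then
$$I_f(\pi_i)\le\varepsilon+3^{-k}\big(f(\eta)+f(2)+f(1/2)\big),$$
so one fixed large $k$ meets the budgets for every $n$.

All base ratios equal $1$ on the prefixes $0^j$. Hence $Z(0^j)=\zeta$ for $k\le j<N$, and $Z(0^j)=1$ otherwise. By (1), $\rho^{\rm tok}(0^N1)=\zeta^{-n}X$. Since $f(x)/x$ increases on $[1,\infty)$, we get $I_f(\pi^{\rm tok})\ge\zeta^{-n}\varepsilon$.

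**(b)** Write $w_{\min}=\min_iw_i$ and $r(t)=h(t)/g(t)$, which increases for $t>0$. Given $t>0$, use the veto instance with
$$q=\frac1{2g(t)},\qquad p_i=\frac{1-q}M,\qquad \eta=g(-s),\qquad s=\frac{t+f'(2)-f'(1/2)}{w_{\min}} .$$
All ratios other than $\eta$ lie in $[1,2]$. Hence $I_f(\pi_i)\le h(-s)+f(2)$, and $\bar u(y_j)\le f'(1/2)-t$ for $j\ge1$.

If $c\ge t$, then $\rho^\star(y_0)\ge g(t)$. If $c<t$, then $\pi^\star(y_0)\ge1/2$, which gives the same inequality. Therefore $I_f(\pi^\star)\ge qh(t)=r(t)/2$.

Suppose (b) fails. Then for some constant $B$, we have $r(t)\le Bh(-Bt)$ for all large $t$. Integration by parts gives
$$\int_1^\infty\frac{h(-t)}{t^2}\,dt\le h(-1)+\int_1^\infty g'(-t)\,dt<\infty ,$$
so $\int_1^\infty r(t)t^{-2}\,dt<\infty$. Since $r$ increases, $r(t)/t\to0$. A second integration by parts gives $\int_1^\infty r'(t)t^{-1}\,dt<\infty$. However,
$$\frac{r'(t)}t=\Big(1-\frac{r(t)}t\Big)\frac{g'(t)}{g(t)},$$
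and its integral diverges because $\log g(t)\to\infty$. This is a contradiction. ∎

### A.5 Proof of Theorem 5

Here $f'(x)=\log x+1-1/x$ and $S=MC$.

**Upper bound.** We have $\max\{0,\log(1/x)\}\le f(x)+1/e$. By (2) and Markov's inequality, $\bar\rho>e^{-S-1}$ with reference probability at least $1/(2S+2)$. Also $c\ge0$, because $f'$ is concave. Hence
$$0\le c\le f'(2S+2)-f'(e^{-S-1})=O(e^S).$$

Since $f'(x)-\log x$ increases, $\bar\rho\le\rho^\star\le e^c\bar\rho$. Where $\rho^\star\le1$, we have $f(\rho^\star)\le f(\bar\rho)$. Elsewhere,
$$f(\rho^\star)\le\rho^\star\log\rho^\star\le e^c\big(c\bar\rho+\bar\rho\log\bar\rho\big)\le e^c\big((c+1)\bar\rho+f(\bar\rho)\big).$$
Thus $I_f(\pi^\star)\le S+e^c(c+1+S)=\exp(O(e^S))$.

**Lower bound.** For large $C$, set
$$\eta=e^{-M(C-2)},\qquad t=\frac{w_{\min}}\eta-5,\qquad X=\exp(e^t),\qquad q=\frac1{f(X)} .$$
Give $y_0$ reference probability $q$, and give each of $y_1,\dots,y_M$ probability $(1-q)/M$. Let $\rho_i$ equal $X$ on $y_0$ and $\eta$ on $y_i$. Elsewhere let it equal the constant $b$ that normalizes $\pi_i$.

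Then $b\le M/(M-1)$ and $b\to M/(M-1)$, so $b\in[1,2]$ for large $C$. The budgets hold because $I_f(\pi_i)\le1+(C-2)+\log2\le C$. For $j\ge1$ we have $\bar u(y_j)\le3-w_{\min}/\eta=-t-2$.

Suppose $c\le t$. Since $f'(1/2)>-2$, we get $\rho^\star(y_j)<1/2$ for all $j\ge1$. Thus $\pi^\star(y_0)\ge1/2$ and $\rho^\star(y_0)\ge1/(2q)\ge X$. It follows that $I_f(\pi^\star)\ge f(X)/(2X)\ge e^t/4$.

Suppose $c>t$. Since $\log x\le f'(x)\le\log x+1$ for $x\ge1$, we get $\rho^\star(y_0)\ge e^{t-1}X$. It follows that $I_f(\pi^\star)\ge qf(e^{t-1}X)\ge e^{t-1}$.

In both cases, $\log\Gamma^\star\ge t-\log4=w_{\min}e^{-2M}e^{MC}-O(1)$. ∎
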